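# A sharp smoothness condition in the law of the iterated logarithm for nonlinear constant-gain algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a finite-horizon functional law of the iterated logarithm, as $\varepsilon\searrow0$, for the algorithm $\theta_k^\varepsilon=\theta_{k-1}^\varepsilon+\varepsilon H(\theta_{k-1}^\varepsilon,\xi_k)$. One data sequence drives all gains. The mean field is continuously differentiable, but $H$ may be unbounded and discontinuous. For i.i.d. data with locally square-integrable updates, let $\omega(\delta)$ bound the $L^2$ norm of the oscillation of $H$ over balls of radius $\delta$. For concave $\omega$, the law holds for every such algorithm if and only if $\omega(\delta)^3=o(\delta\log\log\delta^{-1})$. For rapidly mixing data with all moments, under growth and averaging conditions, the law holds when the $L^1$ and $L^2$ Hölder exponents of the oscillation have sum greater than one. The number one cannot be lowered. The mixing result contains the theorem of Joslin and Heunis for the linear stochastic gradient algorithm.

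**Key words.** stochastic approximation, constant gain, functional law of the iterated logarithm, discontinuous updates, exceptional gains

**AMS subject classifications.** 60F15, 60F17, 62L20, 93E10

## 1. Introduction.

Many adaptive algorithms have the form

$$\theta_k^\varepsilon=\theta_{k-1}^\varepsilon+\varepsilon H(\theta_{k-1}^\varepsilon,\xi_k),\qquad \theta_0^\varepsilon=\theta_*\in\mathbb R^d, \tag{1.1}$$

where $\varepsilon$ is a small gain and $\{\xi_k\}$ is a data sequence. Over a finite horizon $T$, the iterates follow the solution of the averaged equation

$$\dot\theta^0=h(\theta^0),\qquad\theta^0(0)=\theta_*, \tag{1.2}$$

with Gaussian fluctuations of order $\varepsilon^{1/2}$, under conditions given in [2, 4]. The almost sure counterpart of this statement is a functional law of the iterated logarithm (LIL) of Strassen's type [17]. It identifies the limit points, as $\varepsilon\searrow0$, of

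$$\Theta^\varepsilon(t)=\frac{\theta^\varepsilon_{\lfloor t/\varepsilon\rfloor}-\theta^0(t)}{\sqrt{2\varepsilon\log\log\varepsilon^{-1}}},\qquad 0\le t\le T. \tag{1.3}$$

Kouritzin and Heunis [12] obtained such a law for random differential equations under boundedness hypotheses. Joslin and Heunis [9] proved it for the linear update $H(\theta,(u,X))=(u-\theta\cdot X)X$ with unbounded, geometrically L-mixing data, and noted the difficulty of treating more general algorithms. Kifer [11, Theorem 2.7] treated $H(\theta,z)=\Sigma(\theta)z$ with $\Sigma$ bounded in $C^2$ and bounded stationary data. His mixing conditions are designed for dynamical systems and are not contained in ours. Related results bound the expected tracking error for discontinuous updates [5], or give Gaussian couplings in probability for smooth stochastic gradient descent [10]. These last two concern one gain at a time.

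We ask how much smoothness of $H$ the LIL requires when $h$ is $C^1$. For i.i.d. data with second moments, the critical modulus of continuity turns out to be

$$(\delta\log\log\delta^{-1})^{1/3}.$$

In particular, Hölder exponent $1/3$ suffices, and every smaller exponent admits a counterexample. For mixing data satisfying conditions (D1)–(D4) below, we obtain a theorem that includes [9], sign algorithms under a small-ball condition, and updates that are Hölder of order greater than $1/2$. In this setting every order below $1/2$ admits a counterexample. Throughout, the data do not depend on the parameter, so the controlled Markov data of [2] are not covered.

The difficulty comes from the continuum of gains. If $H$ is not Lipschitz, tiny changes of $\varepsilon$ can be amplified quickly. A gain chosen after seeing the data can then steer the iterates towards points where the next update is favourable. Our i.i.d. counterexamples work this way, although they satisfy the functional central limit theorem. To exclude such steering, we approximate every trajectory, on all scales simultaneously, by trajectories with a limited number of lattice-valued corrections. These are adapted and can be counted, so martingale inequalities apply.

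Section 2 gives the conditions. Section 3 states the main results and, following the scheme of [9], reduces the LIL to an auxiliary LIL and an almost sure approximation. The auxiliary LIL is proved in section 4 and the approximation in sections 5 and 6. Section 7 contains the counterexamples, section 8 proves two technical lemmas, and section 9 lists the standard inequalities used.

## 2. Conditions.

**Notation 2.1.** On Euclidean spaces $|\cdot|$ is the maximum norm, and $|\cdot|_1,|\cdot|_2$ are the $\ell^1$ and $\ell^2$ norms. The closed cube with centre $x$ and radius $r$ is $B(x,r)$, with $B(x,\infty)=\mathbb R^d$. We write $\|\cdot\|_p$ for the $L^p(P)$ norm and put $\ell(x)=\log\log x$. For a random field $G$, set $\tilde G(x)=G(x)-EG(x)$, the expectation being taken at fixed $x$. Constants $C$ are nonrandom and may change from line to line.

The map $H:\mathbb R^d\times\mathbb R^{d'}\to\mathbb R^d$ is Borel. Suprema of Borel functions over cubes are universally measurable, and we complete all $\sigma$-algebras. Fix $T<\infty$, a nonrandom $\theta_*$, a bounded open set $U$, and a map $h:U\to\mathbb R^d$ with bounded, uniformly continuous derivative. We assume that (1.2) has a solution in $U$ on $[0,T]$. Put

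$$H_k(\theta)=H(\theta,\xi_k),\qquad h_k=EH_k,\qquad F_k=\sup_{\theta\in U}|H_k(\theta)|.$$

The conditions for independent data are as follows.

**(I1)** The $\xi_k$ are i.i.d., $EF_1^2<\infty$, and $h_1=h$ on $U$. We put $A(\theta)=\operatorname{cov}H_1(\theta)$.

**(I2)** For a nondecreasing function $\omega$, all $\theta\in U$ and all $\delta\in(0,1]$,

$$\Big\|\sup_{\theta'\in U\cap B(\theta,\delta)}|H_1(\theta')-H_1(\theta)|\Big\|_2\le\omega(\delta).$$

The quantity that decides the LIL is

$$\omega_*=\limsup_{\delta\searrow0}\frac{\omega(\delta)}{(\delta\,\ell(1/\delta))^{1/3}}.$$

For dependent data we use four conditions.

**(D1)** There are increasing $\sigma$-algebras $\mathcal F_k$ and decreasing $\sigma$-algebras $\mathcal F_k^+$, with $\mathcal F_k$ independent of $\mathcal F_k^+$, such that $\xi_k$ is $\mathcal F_k$-measurable. For $k>s\ge1$ there is an $\mathcal F_k\cap\mathcal F^+_{k-s}$-measurable vector $\xi_k^s$, and for every $p\ge1$,

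$$\sup_k\|\xi_k\|_p<\infty,\qquad \sup_{k>s}E|\xi_k-\xi_k^s|=O(s^{-p}).$$

We set $\xi_k^s=\xi_k$ for $k\le s$.

**(D2)** For $\theta\in U$ we have $|H(\theta,z)|\le\Phi(|z|)$, where $\Phi(x)=C(1+x)^C$. There are $\kappa\ge1$ and $0<\beta\le\alpha\le1$ with $\alpha+\beta>1$ such that

$$O_k(\theta,\delta)=\sup\{|H(\theta',z)-H_k(\theta)|:\ \theta'\in U\cap B(\theta,\delta),\ |z-\xi_k|\le\delta^\kappa\}$$

satisfies $\|O_k(\theta,\delta)\|_1\le C\delta^\alpha$ and $\|O_k(\theta,\delta)\|_2\le C\delta^\beta$ for all $k$, $\theta\in U$ and $\delta\in(0,1]$.

**(D3)** The derivatives $Dh_k$ are uniformly bounded and uniformly equicontinuous on $U$, and $n^{-1}\sum_{k\le n}Dh_k\to Dh$ pointwise. As $\varepsilon\searrow0$,

$$\max_{m\le T/\varepsilon}\Big|\sum_{k\le m}(h_k-h)\big(\theta^0((k-1)\varepsilon)\big)\Big|=O(1).$$

**(D4)** As $n\to\infty$, $n^{-1}\operatorname{cov}\sum_{k=m+1}^{m+n}H_k(\theta)$ converges to a matrix $A(\theta)$, uniformly in $m\ge0$ and $\theta\in U$.

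*Remark 2.2.* Conditions (C1)–(C4) of [9] imply (D1)–(D4). Their (C1) gives (D1) with $\xi_k^s=E[\xi_k\mid\mathcal F_k\cap\mathcal F_{k-s}^+]$. The linear update satisfies (D2) with $\alpha=\beta=\kappa=1$. Their (C2) and (C3a) give (D3), and (C4) gives (D4). We need neither their (C3b), nor a rate in (D4), nor invertibility of $A$.

*Remark 2.3.* Consider the sign-error update $H(\theta,(u,X))=X\operatorname{sgn}(u-\theta\cdot X)$. Suppose (D1) holds and $P(|u_k-\theta\cdot X_k|\le t)\le Ct$, uniformly in $k$ and $\theta\in U$. With $\kappa=1$,

$$O_k(\theta,\delta)\le\delta+2|X_k|\,1\{|u_k-\theta\cdot X_k|\le C\delta(1+|X_k|)\}.$$

Hence (D2) holds with $\alpha$ arbitrarily close to $1$ and $\beta$ arbitrarily close to $1/2$.

*Remark 2.4.* Under (D1) and (D2), define

$$\chi_k^s=1\{\Phi(|\xi_k^s|+1)\le s\},\qquad H_k^s(\theta)=\chi_k^sH(\theta,\xi_k^s),$$

so that $|H_k^s|\le s$. For fixed $Q>0$ let

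$$\Omega_k^s=\{|\xi_k-\xi_k^s|\le s^{-Q},\ \Phi(|\xi_k|+2)\le s\}.$$

By Markov's inequality, its complement has probability $O(s^{-p})$ for every $p$, uniformly in $k$. On $\Omega_k^s$ we have $\chi_k^s=1$ and $|H_k^s(\theta)-H_k(\theta)|\le O_k(\theta,s^{-Q/\kappa})$. Since $Q$ is arbitrary,

$$\sup_{k,\ \theta\in U}\|H_k(\theta)-H_k^s(\theta)\|_2=O(s^{-p})\quad\text{for every }p. \tag{2.1}$$

## 3. The main results.

**Notation 3.1.** The norm $\|\cdot\|$ is the supremum norm on $[0,T]$. For a compact set $K$ of continuous functions, $x^\varepsilon\twoheadrightarrow K$ means that the distance from $x^\varepsilon$ to $K$ tends to zero and that every element of $K$ is a limit point. Let $K_\Theta$ be the set of solutions of

$$\dot v=Dh(\theta^0)v+A^{1/2}(\theta^0)g,\qquad v(0)=0,\qquad\int_0^T|g|_2^2\,dt\le1. \tag{3.1}$$

**Theorem 3.2.** (a) *Suppose either* (I1)–(I2) *with $\omega_*=0$, or* (D1)–(D4). *Then $K_\Theta$ is compact and $\Theta^\varepsilon\twoheadrightarrow K_\Theta$ a.s.*

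(b) *Suppose* (I1)–(I2) *with $\omega_*<\infty$. Then $\limsup_{\varepsilon\searrow0}\|\Theta^\varepsilon\|$ is a.s. bounded by a nonrandom constant.*

**Theorem 3.3** (proved in section 7). (a) *Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega_*>0$. Let the $\xi_k$ be independent fair signs, and let $\theta_*=0$. There is a bounded function $\sigma:\mathbb R\to(0,\infty)$ with $|\sigma(x)-\sigma(x')|\le\omega(|x-x'|)$ such that, for $H(\theta,z)=\sigma(\theta)z$,*

$$\limsup_{\varepsilon\searrow0}\Theta^\varepsilon(T)>\max_{v\in K_\Theta}v(T)\quad a.s.$$

*If $\omega_*=\infty$, the left side is infinite.*

(b) *For each $\alpha=\beta\in(0,1/2)$ there is an algorithm with bounded, stationary, $1$-dependent data that satisfies* (D1)–(D4), *except for the inequality $\alpha+\beta>1$, and has $\|\Theta^\varepsilon\|\to\infty$ a.s.*

Thus, for $\omega$ of this concave type, the functional LIL holds throughout the class (I1)–(I2) exactly when $\omega_*=0$. The bounded LIL holds throughout that class exactly when $\omega_*<\infty$. Second moments are already necessary for $H(\theta,z)=z$, by [18]. For dependent data we do not decide the boundary case $\alpha+\beta=1$, and we prove sharpness only for $\alpha=\beta$.

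*Remark 3.4.* In [9], both Strassen's set and the limit set for the algorithm are printed with the constraint $\frac12\int|g|_2^2\le1$. With the normalization $\sqrt{2\log\log}$ the factor $\frac12$ must be omitted, as in [11, 17]. We read the theorem of [9] with this correction. The linear interpolation used there does not affect the limit points.

In proving Theorem 3.2 we take $T=1$. The general case follows on replacing $(\varepsilon,H)$ by $(\varepsilon/T,TH)$. Put

$$N=\lfloor1/\varepsilon\rfloor,\quad a_N=\sqrt{2\ell(N)/N},\quad c_k=c_k^N=\theta^0\Big(\frac{k-1}N\wedge1\Big),\quad y_k=\theta_k^\varepsilon-\theta^0(k/N).$$

Given $M\ge1$, let $m^*$ be the first $k\le N$ with $|y_k|>Ma_N$, and let $m^*=N$ if there is none. For large $N$ and $k\le m^*$,

$$y_k-y_{k-1}=\frac1N\tilde H_k(c_k+y_{k-1})+\frac1N\big[h_k(c_k+y_{k-1})-h_k(c_k)\big]+e_k, \tag{3.2}$$

where

$$e_k=(\varepsilon-N^{-1})H_k(\theta_{k-1}^\varepsilon)+N^{-1}(h_k-h)(c_k)+O(N^{-2}).$$

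We have $|\varepsilon-N^{-1}|\le N^{-2}$, and $\sum_kF_kk^{-1-p}<\infty$ a.s. for every $p>0$. Consequently, a.s., uniformly in $\varepsilon$ and in intervals $I\subset[1,m^*]$,

$$\Big|\sum_{k\in I}e_k\Big|=O(N^{p-1})\quad\text{for every }p>0. \tag{3.3}$$

Under (I1) the same bound holds for $\sum_{k\le m^*}|e_k|$. Finally, define

$$S_N(m)=\sum_{k\le m}\tilde H_k(c_k^N),\qquad Z_N(t)=\frac{S_N(\lfloor Nt\rfloor)}{Na_N},$$

$$R_m=\frac1N\sum_{k\le m}\big[\tilde H_k(c_k+y_{k-1})-\tilde H_k(c_k)\big].$$

**Theorem 3.5** (proved in section 4). *Suppose* (I1)–(I2) *with $\omega_*<\infty$, or* (D1)–(D4). *Then $Z_N\twoheadrightarrow K_W$ a.s., where $K_W$ is the compact set of functions $\int_0^\cdot A^{1/2}(\theta^0)g\,dt$ with $\int_0^1|g|_2^2\,dt\le1$.*

**Theorem 3.6** (proved in sections 5 and 6). *Let $\rho(M)=\limsup_{\varepsilon\searrow0}a_N^{-1}\max_{m\le m^*}|R_m|$.*

(a) *Under* (I1)–(I2) *with $\omega_*<\infty$, there are constants $C_0,M_0$ such that $\rho(M)\le C_0\omega_*M^{1/3}$ a.s. for each $M\ge M_0$.*

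(b) *Under* (D1)–(D3), *$\rho(M)=0$ a.s. for each $M$.*

*Proof of Theorem 3.2.* Sum (3.2) and apply Gronwall's inequality. By (3.3) and Theorem 3.5, a.s. for all small $\varepsilon$,

$$\max_{m\le m^*}|y_m|\le C(1+\rho(M))a_N,$$

with $C$ independent of $M$. By Theorem 3.6, we can fix a nonrandom $M$ for which the right side is less than $Ma_N$. Then $m^*=N$. Put $Y^\varepsilon(t)=y_{\lfloor Nt\rfloor}/a_N$, so that $\|Y^\varepsilon\|\le M$. Uniformly in $t$,

$$\Theta^\varepsilon(t)=Y^\varepsilon(t')+o(1),\qquad t'=\lfloor t/\varepsilon\rfloor/N,\qquad|t'-t|\le1/N. \tag{3.4}$$

This proves (b).

In case (a) we have $\rho(M)=0$, and Taylor's formula gives, uniformly in $t$,

$$Y^\varepsilon(t)=Z_N(t)+\frac1N\sum_{k\le Nt}Dh_k(c_k)Y^\varepsilon\Big(\frac{k-1}N\Big)+o(1).$$

Take gains tending to zero along which $Z_N\to\phi$. By the Arzelà–Ascoli theorem, each subsequence has a further subsequence along which $Y^\varepsilon$ converges uniformly to a continuous $v$. Approximate $\theta^0$ and $v$ by step functions, and use the Cesàro convergence of $Dh_k$ on each step. This gives

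$$v=\phi+\int_0^\cdot Dh(\theta^0)v\,dt.$$

The equation has a unique solution $v=\mathcal G\phi$, so $Y^\varepsilon\to\mathcal G\phi$ along the whole sequence. The map $\mathcal G$ is continuous and $\mathcal GK_W=K_\Theta$. Theorem 3.5 and (3.4) now give (a). ∎

## 4. Proof of Theorem 3.5.

**Notation 4.1.** In this section $n=2^r$, $\ell=\ell(n)$ and $n/2\le N\le n$. Under (I1), put $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$ and $\mathcal F_k^+=\sigma(\xi_{k+1},\xi_{k+2},\dots)$.

**Lemma 4.2** (proved in section 8). *Under the hypotheses of Theorem 3.5, $A$ is continuous. Moreover, there are $\nu\in(0,1]$, integers $s_n\ge1$, numbers $b_n\ge1$, and centred fields $\hat H_k$ on $U$, defined for $k\le n$ and depending on $n$, with the following properties.*

(i) *$|\hat H_k|\le b_n$ and $s_nb_n=o(\sqrt{n/\ell})$. The field $\hat H_k$ is $\mathcal F_k$-measurable, and is $\mathcal F^+_{k-s_n}$-measurable if $k>s_n$.*

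(ii) *With $\hat S_N(m)=\sum_{k\le m}\hat H_k(c_k^N)$, we have $\max_{N,\,m\le n}|S_N(m)-\hat S_N(m)|=o(\sqrt{n\ell})$ a.s.*

(iii) *For intervals $I\subset[1,n]$, $\delta\ge1/n$, and nonrandom $x_k,x_k'\in U$ with $|x_k-x_k'|\le\delta$,*

$$E\Big|\sum_I\hat H_k(x_k)\Big|^2\le C|I|,\qquad E\Big|\sum_I\big(\hat H_k(x_k)-\hat H_k(x_k')\big)\Big|^2\le C|I|\delta^\nu.$$

(iv) *$|I|^{-1}\operatorname{cov}\sum_I\hat H_k(x)\to A(x)$ as $|I|\to\infty$, uniformly in $n$, $I\subset[1,n]$ and $x\in U$.*

*Step 1: equicontinuity.* Fix $\tau>0$. Consider integer pairs $(N,m)$ and $(N',m')$ in $[n/2,n]\times[0,n]$ at distance at most $3\delta n$, where $1/n\le\delta\le1$. Cut $\hat S_N(m)-\hat S_{N'}(m')$ into blocks of length $s_n$. The odd block sums are independent, and so are the even ones. For large $n$ each is bounded by $\tau\sqrt{n/\ell}$. By (iii), their variances add up to at most $Cn\delta^\nu$. Bennett's inequality (9.2) therefore gives, for $u>0$,

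$$P\big(|\hat S_N(m)-\hat S_{N'}(m')|>2\tau u\sqrt{n\ell}\big)\le4d\Big(\frac{C\delta^\nu}{\tau^2u}\Big)^{u\ell}. \tag{4.1}$$

Put $\delta_j=2^{-2^j}$ and $u_j=2^{-j/2}+16/(\nu\ell)$. Let $J$ be the first index with $\delta_Jn<1$. For large $n$ we have $J\le2\ell$, so $\sum_{j<J}u_j\le4+32/\nu$. For $j\le J$, choose a $\delta_jn$-net of the index set with at most $C\delta_j^{-2}$ points. The last net is the whole set.

For $j\ge j_0(\tau)$, the fraction in (4.1) with $(\delta,u)=(\delta_j,u_j)$ is at most $\delta_j^{\nu/2}$. For $j_0\le j<J$, apply (4.1) to all pairs at distance at most $3\delta_jn$ in the union of nets $j$ and $j+1$. There are at most $C\delta_j^{-8}$ such pairs. If $j_0$ is large enough, the total probability is at most

$$C\sum_{j\ge j_0}\exp\big(-\tfrac12\nu(\log2)2^{j/2}\ell\big)=O(e^{-2\ell})=O(r^{-2}).$$

Use the Borel–Cantelli lemma and chain through nearest points of the nets. Almost surely, for all large $r$,

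$$|\hat S_N(m)-\hat S_{N'}(m')|\le C\tau\sqrt{n\ell}\quad\text{if }|N-N'|\vee|m-m'|\le\delta_{j_0}n, \tag{4.2}$$

with $C$ independent of $\tau$. Together with (ii), this shows that a.s. every subsequence of $\{Z_N\}$ has a further subsequence converging uniformly to a continuous function.

*Step 2: linear functionals.* Let $f$ be a step function, vanishing near zero, with rational values $f_i\in\mathbb R^d$ on rational intervals $(t_{i-1},t_i]$. Put

$$\langle f,\phi\rangle=\sum_if_i\cdot(\phi(t_i)-\phi(t_{i-1})),\quad v_f^2=\int_0^1f\cdot A(\theta^0)f\,dt,\quad L_N=\sum_{k\le N}f(k/N)\cdot\hat H_k(c_k^N).$$

Choose integers $p_n$ with $p_n/s_n\to\infty$ and $p_nb_n=o(\sqrt{n/\ell})$. Alternate blocks of lengths $p_n$ and $s_n$, and write $L_N=L_N'+L_N''$ for the sums over the long and short blocks. Each is a sum of independent centred terms that are uniformly $o(\sqrt{n/\ell})$.

By (iii), $\operatorname{var}L_N''=o(N)$. Also by (iii), freezing $c_k^N$ on a long block causes an $L^2$ error $o(\sqrt{p_n})$. Hence (iv) gives $N^{-1}\operatorname{var}L_N'\to v_f^2$. Expanding the exponential, we obtain for every real $t$

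$$\ell^{-1}\log E\exp\big(t\ell L_N'/\sqrt{2N\ell}\big)\to t^2v_f^2/4.$$

The corresponding limit for $L_N''$ is zero. By Lemma 9.3, for $x>0$ and uniformly in $N$,

$$P\big(L_N>x\sqrt{2N\ell}\big)=r^{-x^2/v_f^2+o(1)}. \tag{4.3}$$

If $v_f=0$, this probability is smaller than every power of $r$.

For $x>v_f$, apply (4.3) and the Borel–Cantelli lemma to boundedly many equally spaced $N$ for each $r$, and fill the gaps by (4.2). This gives $\limsup\langle f,Z_N\rangle\le v_f$ a.s.

Next take an integer $q$ such that $f=0$ on $[0,2^{1-q}]$. By (i), the variables $L_N$ with $N=n=2^{qi}$ are independent for large $i$. For $0<x<v_f$, their probabilities in (4.3) have infinite sum. Using $-f$ to cover the case $v_f=0$, we conclude that a.s., for all these $f$,

$$\limsup_N\langle f,Z_N\rangle=v_f. \tag{4.4}$$

*Step 3: the limit set.* We use a standard duality argument; compare [8, 14]. Write $A$ for $A(\theta^0(\cdot))$, and let $\mathcal H$ be the $L^2$ closure of the functions $A^{1/2}f$. The operator $\mathcal Jg=\int_0^\cdot A^{1/2}g\,dt$ is compact and vanishes on $\mathcal H^\perp$.

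By (4.4) and the Riesz representation theorem, every limit point of $Z_N$ has the form $\mathcal Jg$ with $g$ in the unit ball of $\mathcal H$. If $v_f>0$, some limit point attains (4.4), and this forces $g=A^{1/2}f/v_f$. These vectors are dense in the unit sphere of $\mathcal H$.

The space $\mathcal H$ is invariant under multiplication by indicators of intervals, so it is either zero or infinite dimensional. In the latter case its unit sphere is weakly dense in its unit ball. Since $\mathcal J$ is compact and the set of limit points is closed and nonempty, that set equals $K_W$ in both cases. ∎

## 5. Proof of Theorem 3.6(a).

We need a bracketing inequality for predictable cubes. Its proof uses adaptive truncation, as in [15, 16]; see [19] for bracketing of martingales.

Let $\zeta_1,\dots,\zeta_n$ be independent. Call a sequence $(x_k)$ *predictable* if $x_k$ is a function of $\zeta_1,\dots,\zeta_{k-1}$. Let $G_k(x)\in\mathbb R^d$ and $\Delta_k(B)$ be jointly measurable functions of $\zeta_k$ and of a point $x$ or a cube $B$. Suppose that $\Delta_k$ increases with $B$ and that

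$$\operatorname{diam}G_k(B)\le\Delta_k(B)\le b.$$

For $0\le j\le J$, let $r_j\in(0,\infty]$, let $\mathcal Y_j$ be a family of predictable sequences, and let $\mathcal S_j$ be a family of nonrandom sequences in $[-1,1]^d$. Assume $\mathcal S_0\supset\dots\supset\mathcal S_J$.

**Lemma 5.1** (proved in section 8). *Suppose $|\mathcal Y_j|,|\mathcal S_j|\le e^{E_j}$. For each possible value $x$ of a member of $\mathcal Y_j$, suppose $\|\Delta_k(B(x,r_j))\|_2\le\sigma_j$, and also $E\Delta_k(B(x,r_0))\le\mu$ when $j=0$. Assume $0<\sigma_{j-1}\le\sigma_j\le2\sigma_{j-1}$ and $1\le E_j\le E_{j-1}\le2E_j$. Put*

$$\Gamma=n\mu+\sum_{j=0}^J(j+1)\sigma_j\sqrt{nE_j}+(J+1)bE_J.$$

*With probability at least $1-4(J+1)e^{-E_J}$, the following holds. Whenever $m\le n$ and sequences $x^i\in\mathcal Y_i$ satisfy $B(x_k^0,r_0)\subset\dots\subset B(x_k^J,r_J)$ for all $k\le m$, we have*

$$\sum_{k\le m}\Delta_k(B(x_k^0,r_0))+\Big|\sum_{k\le m}\lambda_k\cdot\big(\tilde G_k(x_k^0)-\tilde G_k(x_k^j)\big)\Big|\le C\Gamma$$

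*for all $j\le J$ and $\lambda\in\mathcal S_j$. The constant $C$ depends only on $d$.*

All exceptional events below depend on $N$ but not otherwise on $\varepsilon$.

*Step 1: removal of large oscillations.* Choose $C_1\ge1$ such that $|h(c_k+y)-h(c_k)|_1\le C_1|y|$ for small $y$. Put

$$M'=2C_1M,\qquad V=M'a_N,\qquad D_k=\operatorname{diam}H_k(B(c_k,V)).$$

For large $N$ we have $ED_k^2\le4\omega(V)^2\le N^{-3/10}$. The independent variables $N^{-1/2}D_k1\{N^{1/4}<D_k\le N^{1/2}\}$, $k\le N$, lie in $[0,1]$ and have total mean at most $N^{-1/20}$. By (9.3), their sum exceeds $40$ with probability at most $N^{-2}$. Also $\max_{k\le N}F_k=o(N^{1/2})$ a.s. Hence

$$\sum_{k\le N}\Big(D_k1\{D_k>N^{1/4}\}+E\big[D_k1\{D_k>N^{1/4}\}\big]\Big)=O(N^{1/2})\quad\text{a.s.} \tag{5.1}$$

Let $\pi$ be the coordinatewise projection onto $B(0,V)$, and define

$$G_k(x)=1\{D_k\le N^{1/4}\}\frac{H_k(c_k+\pi(Vx))-H_k(c_k)}{NV},\qquad g_k=\frac{\tilde H_k(c_k)}{NV},\qquad\hat y_k=\frac{y_k}V.$$

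By (3.2), (3.3) and (5.1), a.s. for all small $\varepsilon$ and all $k\le m^*$,

$$\hat y_k-\hat y_{k-1}=g_k+\tilde G_k(\hat y_{k-1})+u_k,\qquad\sum_{k\le m^*}|u_k|_1\le\frac{C_1Ma_N+O(N^{-1/2})}V\le1. \tag{5.2}$$

Likewise, for $m\le m^*$,

$$R_m=V\sum_{k\le m}\tilde G_k(\hat y_{k-1})+O(N^{-1/2}). \tag{5.3}$$

We shall use nothing about $u$ except the bound in (5.2). In particular, $u$ may depend on future data.

*Step 2: approximating families.* Let $J=\lceil\log_2N\rceil$ and $\delta_j=2^j/N$. Put $r_j=3\delta_j$ for $j<J$ and $r_J=\infty$. Take $\Delta_k(B)=\operatorname{diam}G_k(B)$, which is at most $b=N^{-1/4}$.

Fix $\omega'\in(\omega_*,\omega_*+1)$. For large $N$ and $1/N\le r\le1$ we have $\ell(1/(Vr))\le2\ell(N)=NV^2/M'^2$. Therefore

$$\frac{2\omega(Vr)}{NV}\le2\omega'M'^{-2/3}\frac{(Nr)^{1/3}}N.$$

Because of the projection $\pi$, the bound for $r=1$ also covers all larger cubes. We may thus take

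$$\sigma_j=\eta2^{j/3}/N,\qquad\mu=\eta/N,\qquad\text{where }\eta=3\omega'M'^{-2/3}.$$

For a sequence $q$ with $q_0=0$, write $\operatorname{TV}_m(q)=\sum_{k\le m}|q_k-q_{k-1}|_1$. Define the corrected trajectory $w=w[q]$ by

$$w_0=0,\qquad w_k-w_{k-1}=g_k+\tilde G_k(w_{k-1})+q_k-q_{k-1}.$$

For $j<J$, let $\mathcal Y_j$ consist of the predictable sequences $(w[q]_{k-1})_{k\le N}$, where $q$ is nonrandom, takes values in $\delta_j\mathbb Z^d$, and has $\operatorname{TV}_N(q)\le2$. Let $\mathcal Y_J=\{0\}$. Let $\mathcal S_j$ consist of the sequences $\lambda$ in $\{-1,0,1\}^d$ with $\lambda_0=0$ and $\operatorname{TV}_N(\lambda)\le4/\delta_j+2d$.

For an integer $p\ge1$, the number of vectors in $\mathbb Z^{dN}$ with $\ell^1$ norm at most $p$ is at most $\binom{2dN+p}p\le(e(1+2dN/p))^p$. Hence

$$\log|\mathcal Y_j|\vee\log|\mathcal S_j|\le C(j+1)N2^{-j}\le E_j:=C'N2^{-5j/6}.$$

With these choices, $E_J$ has order $N^{1/6}$ and

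$$\Gamma\le\eta+C\eta\sum_{j\ge0}(j+1)2^{-j/12}+CN^{-1/12}\log N\le C\eta+o(1).$$

Apply Lemma 5.1 with $\zeta_k=\xi_k$, followed by the Borel–Cantelli lemma. If $\hat y_{k-1}\in B(x_k^0,r_0)$, then $|\tilde G_k(\hat y_{k-1})-\tilde G_k(x_k^0)|\le\Delta_k(B(x_k^0,r_0))+\mu$. Thus, a.s. for large $N$,

$$\Big|\sum_{k\le m}\lambda_k\cdot\big(\tilde G_k(\hat y_{k-1})-\tilde G_k(x_k^j)\big)\Big|\le C_2\eta,\qquad\lambda\in\mathcal S_j, \tag{5.4}$$

for every choice of $x^i\in\mathcal Y_i$ whose cubes are nested and contain $\hat y_{k-1}$ for $k\le m$. Here $C_2$ depends only on $d$. Choose $M_0$, independently of $\omega'$, so that $C_2\eta\le1$ when $M\ge M_0$.

*Step 3: every trajectory admits such a choice.* For each $j<J$ we construct $q^j$ and $w^j=w[q^j]$ recursively, starting from $q_0^j=0$. Given their values before time $k\le m^*$, put

$$z_k^j=\sum_{l\le k}\big[u_l+\tilde G_l(\hat y_{l-1})-\tilde G_l(w_{l-1}^j)\big].$$

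In each coordinate, consider the points of $\delta_j\mathbb Z$ at distance less than $\delta_j$ from $z_k^j$, and let $q_k^j$ be the one nearest to $q_{k-1}^j$. This is a lattice form of the play operator of hysteresis theory [13]. By (5.2),

$$|\hat y_k-w_k^j|=|z_k^j-q_k^j|<\delta_j.$$

For $j+1<J$ it follows that $|w_k^j-w_k^{j+1}|\le3\delta_j=r_{j+1}-r_j$. With $w^J=0$, the cubes $B(w_k^j,r_j)$ are therefore nested and contain $\hat y_k$.

We claim that

$$\operatorname{TV}_m(q^j)\le2\qquad\text{for all }j<J,\ m\le m^*. \tag{5.5}$$

Suppose this holds at time $m-1$. Stopping each $q^j$ at that time shows that $(w_{k-1}^j)_{k\le m}$ agrees with a member of $\mathcal Y_j$. Hence (5.4) is available up to time $m$, with $x_k^j=w_{k-1}^j$.

Fix $j$ and one coordinate, and suppress both from the notation. When $q$ moves up at time $k$, we have $q_k\le z_k$. When it moves down, we have $q_k\ge z_k$. Group the moves up to time $m$ into maximal runs in one direction. Let $t_i$ be the time of the last move of run $i$, and let $t_0=0$. If run $i$ has sign $\pm$, then

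$$\pm(q_{t_i}-q_{t_{i-1}})\le\pm(z_{t_i}-z_{t_{i-1}}).$$

Let $\lambda$ equal this sign on $(t_{i-1},t_i]$, and zero after the last move. Doing this in every coordinate gives

$$\operatorname{TV}_m(q^j)\le\sum_{k\le m}\lambda_k\cdot(z_k^j-z_{k-1}^j). \tag{5.6}$$

There are at most $2/\delta_j$ coordinate moves before time $m$, and at most $d$ at time $m$. Each run contributes at most $2$ to the variation of $\lambda$, so $\lambda\in\mathcal S_j$. By (5.2) and (5.4), the right side of (5.6) is at most $1+C_2\eta\le2$. This proves (5.5).

Now use (5.4) with $j=J$ and with $\lambda_k$, $k\ge1$, equal to a fixed coordinate vector. Since $\tilde G_k(0)=0$, (5.3) gives

$$\rho(M)\le C_2\eta M'=3C_2\omega'M'^{1/3}.$$

Let $\omega'\searrow\omega_*$ along a sequence. ∎

## 6. Proof of Theorem 3.6(b).

By (D2), $\alpha>1/2$ and $1-\beta<\alpha$. We can therefore choose $\varrho\in(1/2,1)$ such that

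$$\gamma=\min\{\alpha\varrho-\tfrac12,\ \tfrac12-(1-\beta)\varrho,\ \beta/2\}>0.$$

Put

$$s=\lceil N^{\gamma/12}\rceil,\quad i_0=\lfloor2(1-\varrho)\log_2N\rfloor,\quad J=\lceil\log_2N\rceil,\quad r_i=5s^42^{i/2}/N.$$

Then $r_J\to0$, and for $i_0\le i\le J$,

$$r_{i_0}^\alpha\le Cs^4N^{-1/2-\gamma},\qquad r_i^\beta2^{-i/2}\le Cs^4N^{-1/2-\gamma},\qquad r_i^\beta\le Cs^4N^{-\gamma}. \tag{6.1}$$

Call a sequence $y_0=0,y_1,\dots,y_{m-1}$ *regular* if $|y_k-y_l|\le s^4|k-l|^{1/2}/N$ for all $k,l<m$. We first bound the remainder for all regular sequences, and then show that the algorithm produces one.

*Step 1: regular sequences.* In Remark 2.4, choose $Q$ so that $s^{-Q}\le N^{-\kappa}/2$ for large $N$. For points and cubes in $B(0,2r_J)$, define

$$G_k(x)=H_k^s(c_k+x),\qquad\Delta_k(B)=\chi_k^s\operatorname{diam}\{H(c_k+x,z):x\in B,\ |z-\xi_k^s|\le N^{-\kappa}/2\}.$$

These are functions of $\xi_k^s$, and $\Delta_k\le b=2s$. On $\Omega_k^s$ we have $\Delta_k(B(x,r_i))\le2O_k(c_k+x,r_i)$ and

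$$|H_k(c_k+x')-G_k(x)|\le\Delta_k(B),\qquad x,x'\in B. \tag{6.2}$$

Hence we may take $\sigma_i=Cr_i^\beta$ and $\mu=Cr_{i_0}^\alpha\ge1/N$. By Remark 2.4 and the Borel–Cantelli lemma, a.s. for large $N$ all the events $\Omega_k^s$, $k\le N$, occur, and

$$\max_{k\le N}|\tilde G_k(0)-\tilde H_k(c_k)|\le1/N. \tag{6.3}$$

Fix an interval $I=(l,m]\subset(0,N]$ of length $L$. Let $\mathcal Y_i$ consist of the nonrandom sequences on $I$ that take values in $N^{-1}\mathbb Z^d\cap B(0,r_J)$ and depend only on $\lfloor(k-1)/2^i\rfloor$. Let $\mathcal S_i$ consist of the constant coordinate vectors. We may take

$$E_i=C(L2^{-i}+1)\log N\ge5\log N.$$

Within a residue class modulo $s$, the vectors $\xi_k^s$ are independent. Apply Lemma 5.1 to each class, with $n=L$, levels $i_0,\dots,J$, and $G_k=\Delta_k=0$ outside the class. The failure probabilities, summed over intervals and classes, are summable in $N$. By (6.1) and $L\le N$,

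$$\Gamma\le C(\log N)^3\Big[Lr_{i_0}^\alpha+\max_ir_i^\beta\big(L2^{-i/2}+L^{1/2}\big)+s\Big]\le C(\log N)^3\big(s^4N^{-\gamma}L^{1/2}+s\big).$$

Given a regular sequence, let $x_k^i$ be a point of $N^{-1}\mathbb Z^d$ nearest to $y_{2^i\lfloor(k-1)/2^i\rfloor}$, with ties broken by a fixed rule. Then $x^i\in\mathcal Y_i$, $x^J=0$ and $y_{k-1}\in B(x_k^{i_0},r_{i_0})$. The cubes are nested, because

$$|x_k^i-x_k^{i+1}|\le2s^42^{i/2}/N\le r_{i+1}-r_i.$$

By (D3) and (2.1), $|h_k(c_k+y_{k-1})-(EG_k)(x_k^{i_0})|\le C\mu$. Combine this with (6.2), (6.3) and Lemma 5.1, and sum over the $s$ classes. Almost surely, for large $N$, every $I=(l,m]$ and every regular sequence $y_0,\dots,y_{m-1}$ satisfy

$$\Big|\sum_{k\in I}\big[\tilde H_k(c_k+y_{k-1})-\tilde H_k(c_k)\big]\Big|\le Cs\Gamma\le N^{-\gamma/2}L^{1/2}+s^3. \tag{6.4}$$

*Step 2: regularity of the algorithm.* Apply Hoeffding's inequality (9.4) to $\tilde G_k(0)$ in each residue class, with threshold $sL^{1/2}\log N$. Together with (6.3), it shows that a.s., for large $N$ and all $I$,

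$$\Big|\sum_{k\in I}\tilde H_k(c_k)\Big|\le s^3L^{1/2}. \tag{6.5}$$

Now let $y$ be the sequence in (3.2). Suppose that $m\le m^*$ and that $y_0,\dots,y_{m-1}$ is regular. For $l<m$ and $L=m-l$, relations (3.2), (3.3), (6.4) and (6.5) give

$$N|y_m-y_l|\le s^3L^{1/2}+L^{1/2}+s^3+CMLa_N+O(s)\le s^4L^{1/2}$$

for large $N$, since $La_N\le(2L\ell(N))^{1/2}$. By induction, $y_0,\dots,y_{m^*}$ is regular. Taking $l=0$ in (6.4) yields

$$\max_{m\le m^*}|R_m|\le N^{-1/2-\gamma/2}+s^3/N=o(a_N).\qquad∎$$

## 7. Proof of Theorem 3.3.

*Proof of* (a). Choose $\sigma_*>0$ with $2\sigma_*<T^{1/2}\omega_*^{3/2}/1300$. Take $\delta_j\searrow0$ along which the upper limit defining $\omega_*$ is attained, and put

$$w_j=\omega(\delta_j)/10,\qquad\varepsilon_j=16\delta_j/w_j.$$

Both sequences tend to zero. After passing to a subsequence, we may assume that

$$w_{j+1}\le\frac{w_j}{100},\qquad\frac{w_{j+1}}{\delta_{j+1}}\ge\frac{2w_j}{\delta_j},\qquad\sum_jw_j\le\sigma_*,\qquad\varepsilon_j^{1/3}+w_j=o(\delta_{j-1}).$$

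Define

$$\varphi(x)=\max\{0,\ 4\operatorname{dist}(x,\mathbb Z)-1\},\qquad\sigma(x)=\sigma_*+\sum_jw_j\varphi(x/\delta_j).$$

If $|x-x'|=r$, then monotonicity and concavity of $\omega$ give

$$|\sigma(x)-\sigma(x')|\le\sum_{\delta_j\le r}w_j+4r\sum_{\delta_j>r}\frac{w_j}{\delta_j}\le\frac2{10}\omega(r)+\frac8{10}\omega(r)=\omega(r).$$

Here $h=0$, $\theta^0=0$ and $A(0)=\sigma_*^2$. Thus $\max_{v\in K_\Theta}v(T)=\sigma_*T^{1/2}$.

Fix $j$ and a realization of the signs. For the moment, run the algorithm with $\sigma$ replaced by $\sigma_*+\sum_{i\ge j}w_i\varphi(\cdot/\delta_i)$. We construct nested closed intervals $I_1\supset I_2\supset\cdots$ of gains with two properties. First, the continuous map $\varepsilon\mapsto\theta_k^\varepsilon$ has range of length at least $\delta_j$ on $I_k$. Second,

$$\xi_{k+1}\big(\varphi(\theta_k^\varepsilon/\delta_j)-\tfrac12\big)\ge\tfrac16,\qquad\varepsilon\in I_{k+1}. \tag{7.1}$$

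Since $\theta_1^\varepsilon=\varepsilon\sigma_*\xi_1$, we can start with $I_1=[\varepsilon_j,\varepsilon_j+\delta_j/\sigma_*]$.

Suppose $I_k$ has been chosen. Modulo one, there are two disjoint open intervals on which $\varphi$ runs linearly between $2/3$ and $1$, and two on which it runs linearly between $0$ and $1/3$. A closed interval of length one contains a whole interval of each kind. Choose one inside the range of $\theta_k^\varepsilon/\delta_j$, of the first kind if $\xi_{k+1}=1$ and of the second kind otherwise.

By continuity, some closed interval $I_{k+1}\subset I_k$ is mapped onto its closure, with endpoints going to endpoints. Then (7.1) holds. Since $\sum_{i>j}w_i\le w_j/99$, the values of $\theta_{k+1}^\varepsilon$ at the endpoints of $I_{k+1}$ differ by at least

$$\varepsilon_j\Big(\frac{w_j}3-\frac{w_j}{99}\Big)-\delta_j-2\sigma_*|I_1|\ge4\delta_j-3\delta_j=\delta_j.$$

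This completes the construction.

Choose $\varepsilon\in\bigcap_kI_k$, and note that $\varepsilon/\varepsilon_j\to1$ as $j\to\infty$. Put $n=\lfloor T/\varepsilon\rfloor$ and $W_k=\xi_1+\dots+\xi_k$. The classical LIL gives, a.s.,

$$\max_{k\le n}|\theta_k^\varepsilon|\le\varepsilon\sigma_*\max_{k\le n}|W_k|+2Tw_j=o(\delta_{j-1}).$$

The omitted terms $i<j$ vanish on $[-\delta_{j-1}/4,\delta_{j-1}/4]$. For large $j$, this trajectory is therefore that of the original algorithm up to time $n$. By (7.1),

$$\theta_n^\varepsilon\ge\varepsilon\sigma_*W_n+\varepsilon w_j\Big(\frac{W_n}2+\frac{n-1}6-\frac12\Big)-\frac{Tw_j}{99}\ge\varepsilon\sigma_*W_n+\frac{Tw_j}7$$

for large $j$. Since eventually $\varepsilon_j\ge\delta_j$,

$$\frac{w_j^2}{2\varepsilon_j\ell(1/\varepsilon_j)}\ge\frac{\omega(\delta_j)^3}{32000\,\delta_j\ell(1/\delta_j)}.$$

A second use of the classical LIL gives

$$\limsup_{\varepsilon\searrow0}\Theta^\varepsilon(T)\ge\frac{T\omega_*^{3/2}}{1300}-\sigma_*T^{1/2}>\sigma_*T^{1/2}\quad\text{a.s.}$$

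The lower bound is infinite when $\omega_*=\infty$.

*Proof of* (b). Let $\zeta_0,\zeta_1,\dots$ be independent fair signs, and put $\xi_k=(\zeta_{k-1},\zeta_k)$. Take $d=2$, $\theta_*=0$, $U=(-1,1)^2$ and

$$H((x,x'),(u,v))=\big(v-u,\ u\operatorname{sgn}(x)|x|^\alpha\big).$$

Then $h_k=0$ and $A(x,x')=\operatorname{diag}(0,|x|^{2\alpha})$, and the stated conditions hold with $\kappa=1$. The first coordinate of $\theta_k^\varepsilon$ is $\varepsilon(\zeta_k-\zeta_0)$. At time $n=\lfloor T/\varepsilon\rfloor$, the second coordinate is therefore

$$\varepsilon(2\varepsilon)^\alpha\,\#\{k<n:\zeta_k\ne\zeta_0\}\sim\tfrac12T(2\varepsilon)^\alpha\quad\text{a.s.}$$

Since $\alpha<1/2$, we have $\|\Theta^\varepsilon\|\to\infty$. ∎

*Remark 7.1.* In (a), $\sigma$ is bounded and continuous, and $E|\theta_k^\varepsilon|^2=O(\varepsilon)$ for $k\le T/\varepsilon$. Doob's inequality then gives $E\max_{k\le T/\varepsilon}|\theta_k^\varepsilon-\varepsilon\sigma_*W_k|^2=o(\varepsilon)$. These examples therefore satisfy the usual functional central limit theorem.

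## 8. Proofs of technical lemmas.

*Proof of Lemma 4.2.* Suppose first that (I1)–(I2) hold. We use the usual Hartman–Wintner truncation; compare [6]. For $k\ge16$ put $t_k=\sqrt{k/\ell(k)}$. For each $\tau>0$,

$$\sum_{k:\ \tau t_k<x}(k\ell(k))^{-1/2}\le C_\tau(1+x).$$

Since $EF_1^2<\infty$, the series $\sum_k(k\ell(k))^{-1/2}E[F_k1\{F_k>\tau t_k\}]$ converges. By a diagonal choice, it still converges when $\tau$ is replaced by some sequence $\tau_k\searrow0$.

Put $s_n=1$ and $b_n=2\max\{n^{1/4},\max_{k\le n}\tau_kt_k\}$. Let $\hat H_k$ be the centred version of $H_k1\{F_k\le b_n/2\}$. Then (i) holds, and Kronecker's lemma gives (ii). Independence and the bound $\omega(\delta)^2\le C\delta^{1/2}$ for small $\delta$ give (iii) with $\nu=1/2$. Dominated convergence gives (iv).

Under (D1)–(D4), put $s_n=\lceil n^{1/5}\rceil$ and $b_n=2s_n$, and let $\hat H_k$ be the centred version of $H_k^{s_n}$. Again (i) holds. By (2.1), $\|\hat H_k(x)-\tilde H_k(x)\|_2=O(n^{-p})$ for every $p$, uniformly in $k$ and $x$. This gives (ii), by Markov's inequality and the Borel–Cantelli lemma. It also reduces (iii) and (iv) to the same statements for $\tilde H_k$, so (iv) follows from (D4).

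For $k<l$, the field $H_l^{l-k}$ is independent of $\xi_k$. Hence (2.1) gives

$$|\operatorname{cov}(H_k(x),H_l(x'))|\le C(l-k)^{-4}.$$

This proves the first bound in (iii). The covariances of the differences in (iii) obey the same estimate, and by (D2) they are also at most $C\delta^{2\beta}$. Taking the geometric mean and summing proves the second bound with $\nu=\beta$.

In both cases, (iii) and (iv) imply $|A(x)-A(x')|\le C|x-x'|^{\nu/2}$. ∎

*Proof of Lemma 5.1.* Put

$$b_j=\sigma_j\sqrt{n/E_j},\qquad p_j=\sigma_j\sqrt{nE_j}=b_jE_j=n\sigma_j^2/b_j.$$

Then $b_{j-1}\le b_j\le3b_{j-1}$. Write $\Delta_k^j=\Delta_k(B(x_k^j,r_j))$, and let $\mathbb E_k$ denote conditional expectation given $\zeta_1,\dots,\zeta_{k-1}$. Predictability gives $\mathbb E_k(\Delta_k^j)^2\le\sigma_j^2$ and $\mathbb E_k\Delta_k^0\le\mu$. For $j\ge1$ and $\lambda\in\mathcal S_j$, put

$$L_k^j=\lambda_k\cdot\big(G_k(x_k^{j-1})-G_k(x_k^j)\big)\,1\{x_k^{j-1}\in B(x_k^j,r_j)\}.$$

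The indicator is predictable, and $|L_k^j|\le d\Delta_k^j$. There are at most $e^{4E_j}$ choices of $(x^{j-1},x^j,\lambda)$.

Apply (9.1) with $t=5E_j$ at level $j$, and take a union bound. With the stated probability, the following estimates hold for all choices and all $m\le n$:

$$\Big|\sum_{k\le m}(1-\mathbb E_k)\big[L_k^j1\{\Delta_k^j\le b_j\}\big]\Big|\le Cp_j,\qquad1\le j\le J, \tag{8.1}$$

$$\sum_{k\le n}\Delta_k^j1\{b_{j-1}<\Delta_k^j\le b_j\}\le Cp_j,\qquad1\le j\le J, \tag{8.2}$$

$$\sum_{k\le n}\Delta_k^J1\{\Delta_k^J>b_J\}\le C(p_J+bE_J), \tag{8.3}$$

$$\sum_{k\le n}\Delta_k^01\{\Delta_k^0\le b_0\}\le n\mu+Cp_0. \tag{8.4}$$

In (8.2) the conditional means add up to at most $n\sigma_j^2/b_{j-1}\le3p_j$. In (8.3) they add up to at most $p_J$, and (9.1) is used with $c=b\vee b_J$.

Now suppose the cubes are nested for $k\le m$, so that $\Delta_k^j$ increases with $j$. If $\Delta_k^j>b_j$, consider the first $i>j$ with $\Delta_k^i\le b_i$, when there is one. For that index, $\Delta_k^i\ge\Delta_k^{i-1}>b_{i-1}$. Thus

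$$\Delta_k^j1\{\Delta_k^j>b_j\}\le\sum_{i>j}\Delta_k^i1\{b_{i-1}<\Delta_k^i\le b_i\}+\Delta_k^J1\{\Delta_k^J>b_J\}.$$

By (8.2) and (8.3),

$$\sum_{j=0}^J\sum_{k\le m}\Delta_k^j1\{\Delta_k^j>b_j\}\le C\Gamma. \tag{8.5}$$

Together with (8.4), this bounds the first term in the lemma. For the second term, $\lambda\in\mathcal S_j$ belongs to every $\mathcal S_i$ with $i\le j$, and

$$\lambda_k\cdot\big(\tilde G_k(x_k^0)-\tilde G_k(x_k^j)\big)=\sum_{i=1}^j(1-\mathbb E_k)L_k^i.$$

Split $L_k^i$ according to whether $\Delta_k^i\le b_i$. The small parts are controlled by (8.1) and the large parts by (8.5). The conditional means of the large parts contribute at most $dn\sigma_i^2/b_i=dp_i$ at level $i$. Summing over $i$ completes the proof. ∎

## 9. Useful results.

**Lemma 9.1.** *Let $X_1,\dots,X_n$ be real and adapted, and let $\mathbb E_k$ denote conditional expectation given the past before time $k$. Suppose $|X_k|\le c$ and $\sum_k\mathbb E_kX_k^2\le v$. Then, for $t>0$,*

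$$P\Big(\max_{m\le n}\Big|\sum_{k\le m}(X_k-\mathbb E_kX_k)\Big|>ct+v/c\Big)\le2e^{-t}. \tag{9.1}$$

This is a standard form of the martingale Bernstein inequality. Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes $\exp\sum_{k\le m}[\pm(X_k-\mathbb E_kX_k)/c-\mathbb E_kX_k^2/c^2]$ are supermartingales. Their maximal inequality gives (9.1).

The next three bounds are due to Bennett, Chernoff and Hoeffding; see [3, Chapter 2].

**Lemma 9.2.** *Let $S$ be a sum of $n$ independent real variables, and let $x>0$. If the summands are centred, bounded in absolute value by $b$, and have total variance at most $v$, then*

$$P(|S|\ge x)\le2\big(ev/(bx)\big)^{x/b}. \tag{9.2}$$

*If they lie in $[0,1]$, then*

$$P(S\ge x)\le(e\,ES/x)^x. \tag{9.3}$$

*If they lie in $[-b,b]$, then*

$$P(|S-ES|\ge x)\le2\exp\big(-x^2/(2nb^2)\big). \tag{9.4}$$

The last statement is a special case of the Gärtner–Ellis theorem [7, Theorem 2.3.6].

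**Lemma 9.3.** *Suppose $\ell_n\to\infty$ and $\ell_n^{-1}\log E\exp(t\ell_nX_n)\to t^2v^2/4$ for every real $t$. Then $\ell_n^{-1}\log P(X_n>x)\to-x^2/v^2$ for every $x>0$, the limit being $-\infty$ if $v=0$.*

## References

[1] D. W. K. Andrews, *Empirical process methods in econometrics*, in Handbook of Econometrics, Vol. IV, North-Holland, 1994, pp. 2247–2294. (Moment conditions on local oscillations, of the kind used in (I2) and (D2), appear there.)

[2] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] J. A. Bucklew, T. G. Kurtz, and W. A. Sethares, *Weak convergence and local stability properties of fixed step size recursive algorithms*, IEEE Trans. Inform. Theory, 39 (1993), pp. 966–978.

[5] H. N. Chau, C. Kumar, M. Rásonyi, and S. Sabanis, *On fixed gain recursive estimators with discontinuity in the parameters*, ESAIM Probab. Stat., 23 (2019), pp. 217–244.

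[6] A. de Acosta, *A new proof of the Hartman–Wintner law of the iterated logarithm*, Ann. Probab., 11 (1983), pp. 270–276.

[7] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[8] H. Finkelstein, *The law of the iterated logarithm for empirical distributions*, Ann. Math. Statist., 42 (1971), pp. 607–615.

[9] J. A. Joslin and A. J. Heunis, *Law of the iterated logarithm for a constant-gain linear stochastic gradient algorithm*, SIAM J. Control Optim., 39 (2000), pp. 533–570.

[10] J. Keslin and W. B. Wu, *Strong Gaussian approximation of constant learning rate SGD: Bias and trajectory inference*, arXiv:2610.14567, 2026.

[11] Y. Kifer, *Some strong limit theorems in averaging*, arXiv:2209.10364, version of November 2022.

[12] M. A. Kouritzin and A. J. Heunis, *A law of the iterated logarithm for stochastic processes defined by differential equations with a small parameter*, Ann. Probab., 22 (1994), pp. 659–679.

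[13] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*, Springer, 1989.

[14] J. Kuelbs, *A strong convergence theorem for Banach space valued random variables*, Ann. Probab., 4 (1976), pp. 744–771.

[15] M. Ossiander, *A central limit theorem under metric entropy with $L_2$ bracketing*, Ann. Probab., 15 (1987), pp. 897–919.

[16] D. Pollard, *Maximal inequalities via bracketing with adaptive truncation*, Ann. Inst. H. Poincaré Probab. Statist., 38 (2002), pp. 1039–1052.

[17] V. Strassen, *An invariance principle for the law of the iterated logarithm*, Z. Wahrsch. Verw. Gebiete, 3 (1964), pp. 211–226.

[18] V. Strassen, *A converse to the law of the iterated logarithm*, Z. Wahrsch. Verw. Gebiete, 4 (1966), pp. 265–268.

[19] S. van de Geer, *Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes*, Ann. Statist., 23 (1995), pp. 1779–1801.
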